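# A Tangent-Plane Proof of Concavity for Markovian Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Yıldız, Su, Joe-Wong, Yeh, and Ioannidis showed that, under mean-reverting concept drift, the steady-state D-optimal design objective is non-decreasing and concave. Their proof computes the spectrum of the solution of a Discrete Algebraic Riccati Equation (DARE) and then applies majorization theory. We give a short proof that works on the equation directly. By expanding one matrix square and applying $\log t\le t-1$, we exhibit at every design a plane with non-negative slopes that touches the objective and lies above it. This yields both conclusions at once, with no differentiation, induction, or passage to a limit. The same calculation gives the gradient and covers A-optimality.

## 1 Introduction

A learner tracking a drifting model must repeatedly decide which samples to label. In the *Markovian experimental design* framework of Yıldız et al. [13], the model fluctuates around a fixed mean and is tracked by a Kalman filter. A stationary sampling policy $\boldsymbol\pi$ is scored by $G(\boldsymbol\pi)$, the log-determinant of the steady-state posterior precision. The main theorem of [13, Thm. 5] states that $G$ is non-decreasing and concave, so that the best stationary policy solves a convex program.

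The difficulty is that the precision is specified only implicitly, by a DARE. One can get around this by solving the equation or by iterating it to convergence. We show that neither is necessary. Our contributions are as follows:

- We prove the theorem in full, including for rank-deficient designs (Thm. 1). Apps. A and B contain the entire proof, which uses only elementary facts about symmetric matrices.
- We obtain the gradient of $G$ and the convexity of the A-optimal objective from the same calculation (Cor. 1).
- As a complement, not needed for the main proof, we write $G$ as an average of classic Bayesian D-optimal objectives (Thm. 2). This gives a guarantee for greedy integral designs.

The idea is to read the DARE backwards. The precision is a complicated function of the design, but the design's information matrix is, up to constants, just $Z+\rho^2Z^{-1}$, where $Z$ is a shifted precision. This expression lies above its linearization. Taking the trace against one explicit positive definite matrix turns that fact into an upper bound on $G$.

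## 2 Related Work

Bounding $\log\det$ by a tangent plane is classical in experimental design, and underlies the equivalence theorem of Kiefer & Wolfowitz [8]. Our main inequality is a steady-state version of that bound.

Monotonicity and convexity of Riccati solutions in their coefficients are well studied; see Ran & Vreugdenhil [11] and Freiling & Ionescu [5]. We borrow from this literature the device of subtracting two equations and completing a square. The equation $X+A^*X^{-1}A=Q$ and its links to the DARE and to spectral factorization are treated by Engwerda et al. [4]. Its linearization appears in Newton's method for that equation [6].

Convexity is also known in sensor scheduling. Le Ny et al. [9] and Calle & Bopardikar [2] formulate steady-state selection problems as semidefinite programs. Huber [7] establishes convexity of finite-horizon objectives by induction along the Kalman recursion. Running such an induction on the precision matrix, and then invoking convergence of the filter [1], also proves Thm. 1. This is the shortest earlier route we know of.

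The closest work is that of Yıldız et al. [13]. They solve for the eigenvalues of the covariance, differentiate the resulting formula twice, and return to matrices through Schur-concavity and Fan's theorem. Citing Davis's theorem on spectral functions [3] would shorten the last step, but only by moving that work into the citation. The three arguments compare as follows.

| | Spectral proof [13] | Induction, after [7] | This paper |
|---|---|---|---|
| Access to the DARE solution | Eigenvalue formula | Convergence theorem for the recursion | The equation itself |
| Source of curvature | Second derivative, Schur-concavity, Fan's theorem | Induction, using convexity and order reversal of matrix inversion | One matrix square |
| Passage to $G$ | Concavity and monotonicity of $\log$ | Concavity and monotonicity of $\log\det$ | $\log t\le t-1$ |

Our multiplier $\Lambda$ also occurs in [13, App. J], as the solution of an adjoint equation used to compute gradients numerically. Our observation is that $\Lambda$ can be written down at the outset, and that it then proves the theorem.

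## 3 Steady-State Design under Concept Drift

### 3.1 Problem Setting

**Drift and Labels.** Fix $\rho\in(0,1)$, noise levels $\sigma,\sigma_w>0$, a per-stage budget $n$, and candidates $x_1,\dots,x_p\in\mathbb R^d$. In [13], the model and labels follow

$$\beta_{k+1}=\rho\beta_k+(1-\rho)\beta_*+w_k,\qquad y_k=X_k\beta_k+\epsilon_k, \tag{1}$$

with independent noises $w_k\sim\mathcal N(0,\sigma_w^2I)$ and $\epsilon_k\sim\mathcal N(0,\sigma^2I)$.

**Objective.** A fractional policy $\boldsymbol\pi$ assigns a share $\pi_i$ of the $n$ rows of $X_k$ to $x_i$. Its information matrix is $M(\boldsymbol\pi)=\frac{n}{\sigma^2}\sum_{i=1}^p\pi_ix_ix_i^\top$. The steady-state covariance $\Sigma(\boldsymbol\pi)$ is the positive definite solution of the DARE

$$\Sigma^{-1}=M+(\rho^2\Sigma+\sigma_w^2I)^{-1} \tag{2}$$

with $M=M(\boldsymbol\pi)$. The objective is

$$G(\boldsymbol\pi)=\log\det\Sigma(\boldsymbol\pi)^{-1}. \tag{3}$$

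**Domain.** We work on the convex set $\mathcal D=\{\boldsymbol\pi\in\mathbb R^p:M(\boldsymbol\pi)\succeq0\}$, which contains every $\boldsymbol\pi\ge0$. The statement in [13] writes the domain as $\mathbb R^p$, but its construction of $\Sigma$ and its proof likewise assume $M\succeq0$. We impose no rank condition.

### 3.2 Rewriting the DARE

An affine change of the precision removes the nested inverse from Eq. (2).

**Lemma 1.** *For every $M\succeq0$, Eq. (2) has exactly one solution $\Sigma\succ0$. The matrix $Z=\rho^2I+\sigma_w^2\Sigma^{-1}$ satisfies*

$$Z+\rho^2Z^{-1}=(1+\rho^2)I+\sigma_w^2M\qquad\text{and}\qquad Z\succeq I. \tag{4}$$

The proof, in App. A, is a substitution. The matrix $Z$ is the ratio of the a priori covariance to the a posteriori covariance, so $Z\succeq I$ says that labels do not increase uncertainty.

### 3.3 Concavity of the Steady-State Objective

With $\Sigma$ and $Z$ evaluated at $\boldsymbol\pi$, define

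$$\Lambda(\boldsymbol\pi)=\Sigma\,(I-\rho^2Z^{-2})^{-1}. \tag{5}$$

**Theorem 1.** *The function $G$ is non-decreasing and concave on $\mathcal D$. Moreover, for all $\boldsymbol\pi,\boldsymbol\pi'\in\mathcal D$, we have $\Lambda(\boldsymbol\pi)\succ0$ and*

$$G(\boldsymbol\pi')\le G(\boldsymbol\pi)+\operatorname{tr}\big[\Lambda(\boldsymbol\pi)\big(M(\boldsymbol\pi')-M(\boldsymbol\pi)\big)\big]. \tag{6}$$

The first sentence is [13, Thm. 5], and the proof is in App. B. In outline, Eq. (4) shows that changing the precision by $\Delta$ requires changing $M$ by at least $\Delta-\rho^2Z^{-1}\Delta Z^{-1}$. The matrix $\Lambda$ is chosen so that its trace against this expression is $\operatorname{tr}(\Sigma\Delta)$, which bounds the change in $G$.

Since the $x_i$ are arbitrary, they may be replaced by Jacobian vectors at a fixed linearization point. Thus Thm. 1 also covers the non-linear extension [13, Cor. 1]. In App. C we deduce the following counterparts of [13, Apps. I and J].

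**Corollary 1.** *The function $G$ is differentiable relative to $\mathcal D$, with gradient $\big[\frac{n}{\sigma^2}x_i^\top\Lambda(\boldsymbol\pi)x_i\big]_{i=1}^p$. The A-optimal objective $\operatorname{tr}\Sigma(\boldsymbol\pi)$ is non-increasing and convex on $\mathcal D$.*

### 3.4 Relation to Classic Experimental Design

Eq. (4) also shows that, as far as $G$ is concerned, drift acts like a random isotropic prior.

**Theorem 2.** *Let $\zeta$ be uniform on the complex unit circle, and let $\omega(\zeta)=\frac12\Big(1+\frac{1-\rho^2}{|1-\rho\zeta|^2}\Big)$, a positive weight of mean one. For all $\boldsymbol\pi\in\mathcal D$,*

$$G(\boldsymbol\pi)=\mathbb E\left[\omega(\zeta)\,\log\det\Big(M(\boldsymbol\pi)+\frac{|1-\rho\zeta|^2}{\sigma_w^2}I\Big)\right]. \tag{7}$$

*Consequently, greedily adding one sample at a time attains at least a $1-1/e$ fraction of the maximum of $G(\boldsymbol\pi)-G(\mathbf 0)$ over integral designs with $n$ samples.*

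The proof is in App. D. Together with the concavity and monotonicity of $\log\det$, Eq. (7) gives a second short proof of [13, Thm. 5]. The greedy guarantee rests on submodularity, which is known for a single filtering step [12] but fails in steady state for general dynamics [14].

## 4 Conclusion

Monotonicity and concavity of the steady-state objective both follow from the tangent-plane inequality (6), which can be checked directly from the DARE. The explicit multiplier relies on the isotropic drift in Eq. (1). The inductive route needs more tools, but it also handles general linear dynamics and gives concavity of the precision matrix itself. It would be interesting to know which other dynamics admit a positive mixture such as Eq. (7).

## A Proof of Lemma 1

The substitution $Z=\rho^2I+\sigma_w^2\Sigma^{-1}$ is a bijection between matrices $\Sigma\succ0$ and matrices $Z\succ\rho^2I$. Since $\rho^2\Sigma+\sigma_w^2I=Z\Sigma$, Eq. (2) reads $M=\Sigma^{-1}(I-Z^{-1})$, that is,

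$$\sigma_w^2M=(Z-\rho^2I)(I-Z^{-1})=f(Z),\qquad f(z)=(z-\rho^2)(1-1/z). \tag{8}$$

Multiplying out gives the equation in (4). The function $f$ is negative on $(\rho^2,1)$ and increases from $0$ to $\infty$ on $[1,\infty)$. As $M\succeq0$, Eq. (8) therefore has exactly one solution $Z\succ\rho^2I$, and its eigenvalues are at least $1$. □

## B Proof of Theorem 1

Unprimed matrices are evaluated at $\boldsymbol\pi$ and primed ones at $\boldsymbol\pi'$.

**The multiplier.** The matrices $\Sigma$ and $Z$ commute, and $Z\succeq I\succ\rho I$. Hence $\Lambda$ in Eq. (5) is positive definite, commutes with $Z$, and satisfies

$$\Lambda-\rho^2Z^{-1}\Lambda Z^{-1}=\Sigma. \tag{9}$$

**The tangent plane.** Expanding a square gives

$$0\preceq(Z'^{-1}-Z^{-1})\,Z'\,(Z'^{-1}-Z^{-1})=Z'^{-1}-Z^{-1}+Z^{-1}(Z'-Z)Z^{-1}. \tag{10}$$

Let $\Delta=\Sigma'^{-1}-\Sigma^{-1}=(Z'-Z)/\sigma_w^2$. Subtracting the two instances of Eq. (4) and using Eq. (10), we get

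$$M'-M=\Delta+\frac{\rho^2}{\sigma_w^2}(Z'^{-1}-Z^{-1})\succeq\Delta-\rho^2Z^{-1}\Delta Z^{-1}. \tag{11}$$

Take the trace against $\Lambda\succ0$. By cyclicity of the trace and Eq. (9),

$$\operatorname{tr}[\Lambda(M'-M)]\ \ge\ \operatorname{tr}(\Sigma\Delta)\ =\ \operatorname{tr}(\Sigma\Sigma'^{-1}-I)\ \ge\ \log\det(\Sigma\Sigma'^{-1})\ =\ G(\boldsymbol\pi')-G(\boldsymbol\pi).$$

The second inequality is $t-1\ge\log t$, summed over the eigenvalues of $\Sigma\Sigma'^{-1}$. These are positive because this matrix is similar to $\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}$. This proves Eq. (6).

**Monotonicity and concavity.** If $\boldsymbol\pi'\le\boldsymbol\pi$ coordinate-wise, then $M'\preceq M$, so Eq. (6) gives $G(\boldsymbol\pi')\le G(\boldsymbol\pi)$.

If $\boldsymbol\pi=\theta\boldsymbol\pi^{(1)}+(1-\theta)\boldsymbol\pi^{(2)}$ with $\theta\in[0,1]$, apply Eq. (6) with $\boldsymbol\pi'=\boldsymbol\pi^{(1)}$ and with $\boldsymbol\pi'=\boldsymbol\pi^{(2)}$, and average with weights $\theta$ and $1-\theta$. The trace terms cancel because $M(\cdot)$ is linear, leaving $\theta G(\boldsymbol\pi^{(1)})+(1-\theta)G(\boldsymbol\pi^{(2)})\le G(\boldsymbol\pi)$. □

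## C Proof of Corollary 1

**Gradient.** Applying Eq. (6) in both directions gives

$$\operatorname{tr}[\Lambda'(M'-M)]\le G(\boldsymbol\pi')-G(\boldsymbol\pi)\le\operatorname{tr}[\Lambda(M'-M)].$$

By App. A, $Z=f^{-1}(\sigma_w^2M)$, where $f^{-1}:[0,\infty)\to[1,\infty)$ is continuous. Hence $\Lambda$ is continuous in $\boldsymbol\pi$, and the two bounds differ by $o(\|\boldsymbol\pi'-\boldsymbol\pi\|)$. The upper bound equals $\frac{n}{\sigma^2}\sum_i(\pi_i'-\pi_i)\,x_i^\top\Lambda x_i$, which identifies the gradient.

**A-optimality.** The matrix $\Sigma\Lambda$ is positive definite and satisfies Eq. (9) with right-hand side $\Sigma^2$. Taking the trace of Eq. (11) against it gives

$$\operatorname{tr}[\Sigma\Lambda(M'-M)]\ge\operatorname{tr}(\Sigma\Delta\Sigma)\ge\operatorname{tr}\Sigma-\operatorname{tr}\Sigma'.$$

The last step is Eq. (10) with $\Sigma^{-1},\Sigma'^{-1}$ in place of $Z,Z'$. Thus $-\operatorname{tr}\Sigma$ satisfies Eq. (6) with multiplier $\Sigma\Lambda$, and the final step of App. B applies. □

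## D Proof of Theorem 2

**The mixture.** We use Poisson's formula: if $u$ is harmonic on a neighborhood of the closed unit disc and $0\le r<1$, then $u(r)=\mathbb E\big[u(\zeta)\,(1-r^2)/|1-r\zeta|^2\big]$. Averaging the cases $r=0$ and $r=\rho$ gives

$$\tfrac12\big(u(0)+u(\rho)\big)=\mathbb E[\omega(\zeta)u(\zeta)].$$

In particular, $\mathbb E[\omega(\zeta)]=1$. Now take

$$u(s)=2\log|\det(Z-\rho sI)|-\log\det(\sigma_w^2Z),$$

which is harmonic for $|s|<1/\rho$ because $Z\succeq I$. Since $Z-\rho^2I=\sigma_w^2\Sigma^{-1}$, we have $u(0)+u(\rho)=2G(\boldsymbol\pi)$. On the unit circle, Eq. (4) gives the standard spectral factorization (cf. [4])

$$(Z-\rho\zeta I)\,Z^{-1}(Z-\rho\bar\zeta I)=Z+\rho^2Z^{-1}-\rho(\zeta+\bar\zeta)I=\sigma_w^2M+|1-\rho\zeta|^2I.$$

Taking determinants shows that $u(\zeta)$ is the log-determinant in Eq. (7), which proves that identity.

**Greedy selection.** Adding one copy of $x_i$ increases the log-determinant in Eq. (7) by

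$$\log\big(1+\sigma^{-2}x_i^\top(M+cI)^{-1}x_i\big),\qquad c=|1-\rho\zeta|^2/\sigma_w^2>0.$$

This gain is non-negative, and it is non-increasing as $M$ grows in the positive semi-definite order. Averaging with weight $\omega$ preserves both properties. Hence $G-G(\mathbf 0)$ is a monotone submodular function on a ground set holding $n$ copies of each candidate, and it vanishes on the empty set. For any such function, $n$ greedy steps attain at least $1-1/e$ times the maximum over sets of size $n$ [10]. □
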